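# SECOND-ORDER EPI-DERIVATIVES FOR THE GRADIENT CONSTRAINT OF ELASTOPLASTIC TORSION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. On a smooth bounded domain, the solution of the variational inequality with constraint $|\nabla u|\le1$ is shown to be directionally differentiable at every bounded load in the plane, and at every Lipschitz load in higher dimensions. Nothing is assumed about the plastic set. The second-order epi-derivative of the constraint is a Dirichlet integral, weighted by a transport density and restricted to the critical cone. For each $1<p<2$ there is a planar load in $L^p$ at which differentiability fails.

The sensitivity analysis of variational inequalities began with the obstacle problem. Mignot [18] and Haraux [13] differentiated its solution at every load by showing that the constraint set is polyhedric. Do [9] extended the theory to curved sets: a projection in Hilbert space is directionally differentiable exactly when the indicator function of the set is twice epi-differentiable. He also proved that epi-derivatives pass under the integral sign in $L^p$, which takes care of pointwise constraints on a function.

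Pointwise constraints on a gradient are not covered by these results. The basic example is elastoplastic torsion:

$$\text{minimize }\ \tfrac12\int_\Omega|\nabla v|^2-\langle f,v\rangle\quad\text{over}\quad K=\{v\in H^1_0(\Omega):|\nabla v|\le1\text{ a.e.}\}.$$

For constant $f$ this is an obstacle problem [4], but the equivalence is lost for general loads. The closest earlier work is that of Hintermüller and Surowiec [14]. They approached $K$ by Mosco epi-derivatives, starting from the pointwise constraint in $L^2(\Omega)^n$, and gave a formula for the epi-derivative together with directional differentiability and strong stationarity. This program and the form of the curvature term should be credited to them. However, the passage from arbitrary vector fields to gradients needs some hypothesis. We show in §6 that the pointwise formula can be wrong for a $C^\infty$ load, and that for an unbounded load there may be no derivative at all. For the general theory of such sensitivity questions, see [7].

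What has been missing, to our knowledge, is a theorem that asks nothing of the unknown solution. We prove one in §5. Suppose that $n=2$ and $f$ is bounded, or that $n\ge2$ and $f$ is Lipschitz. Then the solution is differentiable at $f$ in every direction $h\in H^{-1}(\Omega)$, and the derivative minimizes

$$\tfrac12\int_\Omega(1+\sigma)|\nabla\xi|^2-\langle h,\xi\rangle$$

over the critical cone, where $\sigma$ is the Lagrange multiplier. As a consequence, every local solution of the standard planar control problem without control constraints is strongly stationary. We also obtain $C^{1,1}$ regularity up to the boundary for Lipschitz loads. We do not decide what happens for unbounded planar loads in $L^2$, or for general bounded loads when $n\ge3$.

The main step is the density theorem of §4, which replaces polyhedricity. The proofs of Mignot and Haraux take positive parts of functions. Here one needs the positive part of the derivative along the stress lines, and that operation destroys the transversal derivatives. We first apply one-dimensional total variation regularization on each line, which separates increasing from decreasing stretches. The positive part can then be taken by isotonic regression, with control in $H^1$.

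Throughout, $\Omega\subset\mathbf R^n$, $n\ge2$, is a bounded domain with $C^\infty$ boundary and diameter $R$. The space $E=H^1_0(\Omega)$ has norm $\|v\|=\|\nabla v\|_2$, and its elements are extended by zero. Thus $K$ consists of the $1$-Lipschitz functions on $\mathbf R^n$ that vanish off $\Omega$. We put $d=\operatorname{dist}(\cdot,\mathbf R^n\setminus\Omega)$ and fix $r_0>0$ such that every boundary point is touched by an exterior ball of radius $r_0$. The letter $C$ denotes varying constants.

## 1. Epi-derivatives and projections

For $f\in E^*=H^{-1}(\Omega)$, let $S(f)$ be the solution of the torsion problem. Up to the Riesz isomorphism, $S$ is the projection on $K$, so it is nonexpansive. One has $u=S(f)$ if and only if $u\in K$ and

$$z:=f+\Delta u\in N_K(u).$$

The *critical cone* is

$$\mathscr T=\{\xi\in T_K(u):\langle z,\xi\rangle=0\},\qquad T_K(u)=\operatorname{cl}\bigcup_{t>0}t^{-1}(K-u).$$

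**Definition 1.1.** Let $\varphi_t(\xi)=-\frac2t\langle z,\xi\rangle$ if $u+t\xi\in K$, and $\varphi_t(\xi)=\infty$ otherwise. The indicator $\delta_K$ is *twice epi-differentiable at $u$ relative to $z$*, with epi-derivative $(\delta_K)''_{u,z}=\varphi$, if for all $t_i\downarrow0$ and all $\xi\in E$:

(i) $\varphi(\xi)\le\liminf\varphi_{t_i}(\xi_i)$ whenever $\xi_i\to\xi$ weakly;

(ii) $\varphi(\xi)\ge\limsup\varphi_{t_i}(\xi_i)$ for some $\xi_i\to\xi$ strongly.

**Theorem 1.2** [9, Proposition 2.2 and Corollary 4.4]. *The function $\delta_K$ is twice epi-differentiable at $u$ relative to $z$ if and only if the strong limit*

$$S'(f;h)=\lim_{t\downarrow0}t^{-1}\big(S(f+th)-S(f)\big)$$

*exists for every $h\in E^*$. In that case $\varphi=(\delta_K)''_{u,z}$ is closed and convex, $\varphi(0)=0$, and $S'(f;h)$ minimizes $\frac12\varphi(\xi)+\frac12\|\xi\|^2-\langle h,\xi\rangle$.*

We use the following facts about the Dirichlet problem.

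(E1) [12, Theorems 9.15 and 6.14] If $v\in E$ and $2\le q<\infty$, then $\|v\|_{W^{2,q}}\le C\|\Delta v\|_q$. If $\Delta v$ is Lipschitz, then $v\in C^2(\overline\Omega)$.

(E2) [15] The Green function satisfies $|D_x^kG(x,y)|\le C|x-y|^{2-n-k}$ for $k=1,2,3$, $x\in\overline\Omega$, $y\in\Omega$.

Any $a,x\in\overline\Omega$ are joined in $\overline\Omega$ by a path of length at most $C|x-a|$. Hence for $|x-a|\le r$ and $|y-a|\ge2r$,

$$|D_x^2G(x,y)-D_x^2G(a,y)|\le Cr|y-a|^{-n-1},\tag{1.1}$$

$$|\nabla_xG(x,y)-\nabla_xG(a,y)-D_x^2G(a,y)(x-a)|\le Cr^2|y-a|^{-n-1}.\tag{1.2}$$

Indeed, if $|y-a|$ exceeds a large multiple of $r$ one integrates along the path, and otherwise one estimates each term by (E2).

## 2. The multiplier

In §§2–4 we assume $f\in L^\infty(\Omega)$ and write $u=S(f)$, $z=f+\Delta u$. The results of this section are essentially known. See [5] for the regularity, [3] for the multiplier with constant load, and [2, 10, 11] for transport densities. We include proofs because we need bounds that are uniform in $f$ and valid up to the boundary.

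**Proposition 2.1.** *One has $\|\Delta u\|_\infty\le\max\{\|f\|_\infty,\,n/r_0\}$.*

*Proof.* Let $M$ exceed this maximum, and let $w$ be the unique minimizer over $E$ of

$$\Psi(v)=\tfrac12\|v\|^2+M\|v-u\|_1 .$$

In $\Omega$, the function $d$ is the minimum of the functions $|x-c|-r_0$, where $c$ runs over the centers of the exterior balls. So $\Delta d\le n/r_0$ in the sense of distributions. Put $\phi=(w-d)^+$. Since $u\le d$,

$$\Psi(w)-\Psi(w-\phi)\ge\int\nabla d\cdot\nabla\phi+M\int\phi\ge(M-n/r_0)\int\phi .$$

Thus $w\le d$, and similarly $w\ge-d$.

For $e\in\mathbf R^n$ let $\tau v=v(\cdot+e)-|e|$. The functions $w_1=\max\{w,\tau w\}$ and $w_2=\min\{w,\tau^{-1}w\}$ lie between $-d$ and $d$, so they belong to $E$. Note that $\tau w_2=\min\{w,\tau w\}$, whence $\|w_1\|^2+\|w_2\|^2=2\|w\|^2$. Because $\tau u\le u$, we also have

$$|w_1-u|+|\tau w_2-\tau u|\le|w-u|+|\tau w-\tau u| .$$

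Therefore $\Psi(w_1)+\Psi(w_2)\le2\Psi(w)$, and $w_1=w$. As $e$ is arbitrary, $w\in K$. The minimizing properties of $w$ and $u$ now give

$$M\|w-u\|_1\le\tfrac12\|u\|^2-\tfrac12\|w\|^2\le\|f\|_\infty\|w-u\|_1 .$$

So $u=w$ minimizes $\Psi$, which means that $|\Delta u|\le M$. □

By (E1), $u\in W^{2,q}(\Omega)$ for all finite $q$. In particular $u\in C^1(\overline\Omega)$, and $\nabla u$ is differentiable a.e. Put

$$g=1-|\nabla u|^2,\qquad A=\{x\in\overline\Omega:g(x)=0\}.$$

The compact set $A$ is the *plastic set*. A pair $(x,y)$ of distinct points of $\overline\Omega$ is called *tight* if $u(x)-u(y)=|x-y|$. Then $u$ has slope one on the segment $[y,x]$. Hence the segment lies in $A$, and $\nabla u=(x-y)/|x-y|$ on it.

**Lemma 2.2.** *There is a finite measure $\gamma\ge0$, carried by the tight pairs, whose first and second marginals restricted to $\Omega$ are $z^+dx$ and $z^-dx$.*

*Proof.* Collapse $\partial\Omega$ to a point $*$, and give the resulting compact space the metric $\varrho(x,y)=\min\{|x-y|,d(x)+d(y)\}$. Then $K$ is the set of $1$-Lipschitz functions vanishing at $*$, and $u$ maximizes $\int zv$ over it. By the Kantorovich–Rubinstein duality theorem [19, Theorem 1.14], there is a coupling of

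$$z^+dx+\|z^-\|_1\delta_*\quad\text{and}\quad z^-dx+\|z^+\|_1\delta_*$$

carried by $\{u(x)-u(y)=\varrho(x,y)\}$. It gives no mass to the diagonal of $\Omega\times\Omega$, since $z^+z^-=0$.

Keep the pairs in $\Omega\times\Omega$ for which $\varrho(x,y)=|x-y|$. For any other pair, $u(x)=d(x)$ and $u(y)=-d(y)$. Replace it by $(x,\pi x)$ if $x\ne*$, together with $(\pi y,y)$ if $y\neq *$. Here $\pi$ is a Borel choice of a nearest boundary point. □

**Proposition 2.3.** *There is exactly one $\sigma\in L^\infty(\Omega)$ such that*

$$\sigma\ge0,\qquad\sigma g=0,\qquad z=-\operatorname{div}(\sigma\nabla u).\tag{2.1}$$

*Its norm remains bounded when $f$ ranges over a bounded subset of $L^\infty$.*

*Proof.* Define the measure $\sigma=\int\mathcal H^1|_{[y,x]}\,d\gamma(x,y)$. It is carried by $A$, and for $\phi\in C_c^\infty(\Omega)$,

$$\int\nabla u\cdot\nabla\phi\,d\sigma=\int(\phi(x)-\phi(y))\,d\gamma=\int z\phi .$$

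To bound $\sigma$, let $T_s=\mathrm{id}+s\nabla u$, and let $A_s$ be the compact set of all $x'\in A$ for which $(T_sx',x')$ is tight. The pairs with $x\in\Omega$ contribute to the measure of a Borel set $B$ at most

$$\|z\|_\infty\int_0^R|T_s(B\cap A_s)|\,ds .$$

At $x'\in A_s$, the function $u$ is touched from below by $u(T_sx')-|T_sx'-\cdot|$. Hence $I+sD^2u\ge0$ a.e. on $A_s$, and there

$$0\le\det(I+sD^2u)\le e^{s\Delta u}.$$

The area formula holds for $W^{1,q}$ mappings with $q>n$ [17]. It gives $|T_s(B\cap A_s)|\le e^{R\|\Delta u\|_\infty}|B|$. The remaining pairs have $y\in\Omega$ and are treated in the same way with $-u$. By Proposition 2.1, $\sigma$ has a density with the asserted bound.

Let $\alpha$ be the difference of two solutions of (2.1), so that $\operatorname{div}(\alpha\nabla u)=0$. Since $\nabla u\in W^{1,q}$, the commutator lemma [8, Lemma II.1] shows that the mollifications $\alpha_\varepsilon$ satisfy $\operatorname{div}(\alpha_\varepsilon\nabla u)\to0$ in $L^1_{\rm loc}$. Multiplying by $\operatorname{sgn}\alpha_\varepsilon$ and passing to the limit, we get $\operatorname{div}(|\alpha|\nabla u)=0$. Testing with $u$ gives $\int|\alpha|=\int|\alpha||\nabla u|^2=0$. □

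## 3. Regularity of the stress lines

**Definition 3.1.** The solution $u$ has *property* (L) if there is a Lipschitz vector field $b$ on $\mathbf R^n$ such that

$$|b-\nabla u|\le C\sqrt g\quad\text{on }\overline\Omega .$$

In particular, $b=\nabla u$ on $A$.

**Proposition 3.2.** *If $n=2$, then $u$ has property* (L) *for every $f\in L^\infty(\Omega)$.*

*Proof.* For $a\in\overline\Omega$ and $0<r<1$ put

$$Q(a,r)=-\int_{\Omega\setminus B(a,2r)}D_x^2G(a,y)\,\Delta u(y)\,dy .$$

This matrix is symmetric and has trace zero. In the plane it is therefore its operator norm $|Q|$ times a reflection. By (E2), (1.2) and Proposition 2.1, we have $|Q|\le C/r$ and

$$|\nabla u(x)-\nabla u(a)-Q(a,r)(x-a)|\le Cr\qquad(x\in\overline\Omega,\ |x-a|\le r).\tag{3.1}$$

We claim that

$$|\nabla u(x)-\nabla u(x_0)|\le C\big(|x-x_0|+g(x_0)\big)\qquad(x,x_0\in\overline\Omega).\tag{3.2}$$

We may suppose that $r=|x-x_0|$ is small.

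If $d(x_0)\ge r$, take $Q=Q(x_0,r)$. It maps the disc of radius $r$ onto the disc of radius $r|Q|$. So (3.1) and $|\nabla u|\le1$ give

$$|\nabla u(x_0)|+r|Q|\le1+Cr.\tag{3.3}$$

If $d(x_0)<r$, let $a$ be the nearest boundary point, with unit tangent $\tau$ and unit normal $\nu$, and take $Q=Q(a,3r)$. At boundary points $a_\pm=a\pm2r\tau+O(r^2)$ one has

$$\nabla u(a_\pm)=\nabla u(a)\pm2rQ\tau+O(r).$$

The gradient of $u$ is normal on $\partial\Omega$. The $\tau$-component therefore gives $\tau\cdot Q\tau=O(1)$, so $|Q|\le|\nu\cdot Q\tau|+C$. The $\nu$-component then gives $|\nabla u(a)|+2r|Q|\le1+Cr$. Since $|\nabla u(x_0)|\le|\nabla u(a)|+r|Q|+Cr$, we obtain (3.3) again.

In both cases $r|Q|\le g(x_0)+Cr$, and (3.2) follows from (3.1). With the constant of (3.2), set

$$b_i(x)=\min_{y\in\overline\Omega}\{\partial_iu(y)+Cg(y)+C|x-y|\}.$$

Then $b_i$ is Lipschitz, and $\partial_iu\le b_i\le\partial_iu+Cg$ on $\overline\Omega$. Finally, $g\le\sqrt g$. □

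For constant loads in the plane, Lipschitz continuity of the stress goes back to Caffarelli and Rivière [6]. The first half of the next proof uses the doubling of variables familiar from viscosity solutions. The second half is the decay argument of Andersson, Lindgren and Shahgholian [1].

**Theorem 3.3.** *If $f$ is Lipschitz on $\overline\Omega$, then $u\in C^{1,1}(\overline\Omega)$. In particular, $u$ has property* (L).

*Proof.* We first show that

$$|D^2u|\le C\quad\text{a.e. on }Z:=\{z\ne0\}.\tag{3.4}$$

Let $\Omega_0\subset\Omega$ be a Borel set of full measure on which $\nabla u$ is differentiable and $z=f+\operatorname{tr}D^2u$. For $\gamma$-almost every pair $(x,y)$, either $x\in\partial\Omega$, or $x\in\Omega_0$ and $z(x)>0$. Likewise either $y\in\partial\Omega$, or $y\in\Omega_0$ and $z(y)<0$. By Lemma 2.2 and symmetry, it suffices to bound $X=D^2u(x)$ for such pairs with $x\in\Omega_0$.

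If $y\in\partial\Omega$, then $u(x)=d(x)$. So $u$ is touched from above at $x$ by a function $|\cdot-c|-r_0$, and $X\le I/r_0$. Since the trace of $X$ is bounded, so is $X$.

If $y\in\Omega_0$, put $Y=D^2u(y)$ and $\ell=|x-y|$. One has

$$u(x')-u(y')\le\frac\ell2+\frac{|x'-y'|^2}{2\ell}$$

for all $x',y'$, with equality at $(x,y)$. Hence

$$Xv\cdot v-Yw\cdot w\le|v-w|^2/\ell\qquad(v,w\in\mathbf R^n).\tag{3.5}$$

In particular $Y\ge X$. If $\mu$ is the Lipschitz constant of $f$, then

$$\operatorname{tr}(Y-X)=z(y)-z(x)+f(x)-f(y)\le\mu\ell ,$$

so $Y\le X+\mu\ell I$. In (3.5), let $v$ and $w$ be multiples of an eigenvector of $X$ with eigenvalue $\kappa$. We find that the quadratic form

$$(1-\kappa\ell)s^2-2st+(1+\kappa\ell+\mu\ell^2)t^2$$

is nonnegative. Its determinant is nonnegative, which gives $\kappa^2\le\mu(1+R|\kappa|)$. This proves (3.4).

Now let $W=D^2\Delta^{-1}$, with Dirichlet conditions. Then $D^2u=Wz-Wf$, and $Wf$ is bounded by (E1). Thus $|Wz|\le C$ a.e. on $Z$. Fix a Lebesgue point $x_0\in\Omega$ of $Wz$. For $j\ge0$ put

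$$B_j=B(x_0,2^{-j}R),\qquad Q_j=W(z1_{\Omega\setminus B_j})(x_0),\qquad\lambda_j=|Z\cap B_j|/|B_j| .$$

Then $Q_0=0$. By (E2), (1.1) and (E1), with constants independent of $x_0$ and $j$,

$$|Q_{j+1}-Q_j|\le C\lambda_j,$$

$$|Wz-Q_j-W(z1_{B_j})|\le C\ \text{ on }\Omega\cap B_{j+1},\qquad\|W(z1_{B_j})\|_2^2\le C\lambda_j|B_j|.\tag{3.6}$$

Using (3.6) on $Z\cap B_{j+1}$ gives $\big((|Q_j|-C)^+\big)^2\lambda_{j+1}\le C\lambda_j$. So there is a constant $N>0$ such that $|Q_j|\ge N$ implies $\lambda_{j+1}\le\lambda_j/2$.

Given $k$, let $i\le k$ be the last index with $|Q_i|<N$. Then

$$|Q_k|\le N+C\sum_{j=i}^{k-1}\lambda_j\le N+3C .$$

By (3.6), the means of $|Wz|$ over the small balls $B_{j+1}$ are bounded. Hence $|Wz(x_0)|\le C$. □

## 4. A substitute for polyhedricity

Let $J$ be $[-c,c]$ with $c>0$, or $(-\infty,0]$. For $w\in L^2(0,1)$, let $p$ minimize $\|w+p'\|_2$ among the functions in $H^1_0(0,1)$ with values in $J$, and put

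$$P_Jw=w+p'.$$

We write $P_c$ in the first case and $P_+$ in the second. These are total variation regularization in its taut string form [16] and isotonic regression. We recall their properties.

**Lemma 4.1.** *The mapping $P_J$ is nonexpansive in $L^2(0,1)$, and $P_J0=0$. For $w\in H^1(0,1)$ the following hold.*

(a) *$P_Jw\in H^1(0,1)$, and almost everywhere $(P_Jw)'\in\{0,w'\}$ and $(P_Jw)'\in N_J(p)$.*

(b) *$\|P_cw\|_\infty\le\|w\|_\infty$ and $\|P_cw-w\|_2^2\le c\|w'\|_1$.*

(c) *$P_+w$ is nondecreasing, and $P_+w=w$ if $w$ is nondecreasing.*

*Proof.* The mapping $w\mapsto-p'$ is the projection on a closed convex set containing $0$. This gives the first assertion.

Let $\beta_\varepsilon(r)=(r-\operatorname{proj}_Jr)/\varepsilon$, and let $p_\varepsilon\in H^1_0(0,1)$ solve $w'+p_\varepsilon''=\beta_\varepsilon(p_\varepsilon)$. Multiplication by $\beta_\varepsilon(p_\varepsilon)$ gives $\|\beta_\varepsilon(p_\varepsilon)\|_2\le\|w'\|_2$. So a subsequence of $p_\varepsilon$ converges uniformly, and weakly in $H^2$. Its limit $\bar p$ has values in $J$ and satisfies $w'+\bar p''\in N_J(\bar p)$ a.e. This is the optimality condition, so $\bar p=p$. Where $p$ is interior to $J$ we have $(P_Jw)'=0$. On $\{p\in\partial J\}$ we have $p''=0$ a.e. This proves (a).

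Since $p\,(P_cw)'\ge0$, integration by parts gives $\int\chi(P_cw)(P_cw-w)\le0$ for every nondecreasing Lipschitz function $\chi$. The choices $\chi(r)=(r-\|w\|_\infty)^+$ and $\chi(r)=-(r+\|w\|_\infty)^-$ give the first part of (b). The choice $\chi(r)=r$ gives $\|p'\|_2^2\le\int w'p$, and hence the second part.

The first part of (c) follows from (a). If $w'\ge0$, then $p=0$ satisfies the optimality condition. □

Let $V=(0,1)\times B$, where $B$ is a ball in $\mathbf R^{n-1}$, with coordinates $(s,y)$. We apply $P_J$ in the variable $s$, for almost every $y$. Nonexpansiveness controls the difference quotients in $y$, and (a) controls $\partial_s$. Therefore

$$\|P_Jw\|_{H^1(V)}\le\|w\|_{H^1(V)}.\tag{4.1}$$

**Lemma 4.2.** *Let $\xi_k\to\xi$ in $H^1(V)$, with $\sup_k\|\xi_k\|_\infty<\infty$. Let $\mathscr E$ be the set of all $\eta\in H^1(V)$ such that, for some $k$,*

$$-(\partial_s\xi)^-\le\partial_s\eta\le(\partial_s\xi_k)^+\quad\text{a.e.}$$

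*Then $\xi$ belongs to the closed convex hull of $\mathscr E$ in $H^1(V)$.*

*Proof.* Fix $c>0$ and put $w=P_c\xi$, $w_k=P_c\xi_k$. The $w_k$ are bounded in $H^1\cap L^\infty$ and converge to $w$ in $L^2$. Let

$$p=\int_0^s(w-\xi)\,ds',\qquad\theta=\frac{c+p}{2c}.$$

Then $0\le\theta\le1$, and both $\theta$ and $\partial_s\theta$ belong to $H^1(V)\cap L^\infty(V)$. By Lemma 4.1(a), $\theta=1$ where $\partial_sw>0$, and $\theta=0$ where $\partial_sw<0$. Define

$$\Lambda v=\theta v-\int_0^sv\,\partial_s\theta\,ds',\qquad\text{so that}\quad\partial_s\Lambda v=\theta\,\partial_sv .$$

By the product rule, the functions $\Lambda w_k$ are bounded in $H^1(V)$. They converge to $\Lambda w$ in $L^2$. Moreover $\partial_s\Lambda w=(\partial_sw)^+$, so $P_+\Lambda w=\Lambda w$. It follows from (4.1) that

$$\eta_k:=P_+\Lambda w_k+(w-\Lambda w)$$

is bounded in $H^1(V)$ and converges to $w$ in $L^2$. Thus $\eta_k\to w$ weakly in $H^1(V)$.

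Lemma 4.1 gives

$$0\le\partial_sP_+\Lambda w_k\le(\theta\,\partial_sw_k)^+\le(\partial_s\xi_k)^+,$$

$$0\ge\partial_s(w-\Lambda w)=-(\partial_sw)^-\ge-(\partial_s\xi)^- .$$

Hence $\eta_k\in\mathscr E$. The closed convex hull of $\mathscr E$ is weakly closed, so it contains $P_c\xi$. Finally, $P_c\xi\to\xi$ weakly in $H^1(V)$ as $c\downarrow0$, by (4.1) and Lemma 4.1(b). □

**Theorem 4.3.** *Suppose that $f\in L^\infty(\Omega)$ and that $u$ has property* (L). *Let $\mathscr D$ be the convex cone of all $\eta\in E$ such that*

$$b\cdot\nabla\eta=0\ \text{ a.e. on }\{\sigma>0\},\qquad b\cdot\nabla\eta\le0\ \text{ a.e. in some neighborhood of }A.$$

*Then $\mathscr T\subset\operatorname{cl}\mathscr D$.*

*Proof.* Let $\xi\in\mathscr T$. If $v\in K$ and $0<\varepsilon<1$, then $b\cdot\nabla((1-\varepsilon)v-u)\le0$ a.e. near $A$. Indeed, $b$ and $\nabla u$ are continuous on $\overline\Omega$ and equal the same unit vector on $A$. So there are $\xi_k\to\xi$ in $E$ such that

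$$b\cdot\nabla\xi_k\le0\quad\text{a.e. in a neighborhood of }A\text{ depending on }k.\tag{4.2}$$

In the limit, $b\cdot\nabla\xi\le0$ a.e. on $A$. Since $\int\sigma\,b\cdot\nabla\xi=\langle z,\xi\rangle=0$, we obtain

$$b\cdot\nabla\xi=0\quad\text{a.e. on }\{\sigma>0\}.\tag{4.3}$$

Only (4.2) and (4.3) will be used. Both are preserved by truncation at the levels $\pm M$, which is continuous on $E$ and tends to the identity as $M\to\infty$. We may therefore suppose that the $\xi_k$ are uniformly bounded.

We next construct a partition of unity that is constant along the flow $\Phi_s$ of $b$ near $A$. Fix $x\in A$, and consider the largest interval containing $0$ on which $\Phi_s(x)\in A$. On it, $u(\Phi_s(x))$ increases at unit rate. So the interval is compact, say $[s_-,s_+]$, and the corresponding arc is simple. Choose $a_-<s_-$ and $a_+>s_+$, as close to $s_\pm$ as we wish, with $\Phi_{a_\pm}(x)\notin A$.

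Let $B$ be a small ball centered at $x$ in the hyperplane through $x$ orthogonal to $b(x)$. Then $(s,y)\mapsto\Phi_s(y)$ is a bi-Lipschitz map of $(a_-,a_+)\times B$ onto an open set $U$. To see this, note that by Gronwall's lemma $\Phi_s(y)-y-sb(x)$ has small Lipschitz constant near $(0,x)$. Composition with $\Phi_{s_0}$ gives the bi-Lipschitz property near each $(s_0,x)$. Injectivity on the compact arc then extends to a neighborhood of it. These coordinates preserve $H^1$, and in them $b\cdot\nabla=\partial_s$.

The arc $\Phi_{[s_-,s_+]}(x)$ meets $\partial\Omega$ at most once, because $u$ is strictly increasing on it. At such a point $b=\nabla u$ is a unit normal. The trajectory thus crosses $\partial\Omega$ transversally, and the point is an end of the arc. Taking $a_\pm$ close to $s_\pm$, and then $B$ and $\delta>0$ small, we can arrange the following.

(i) The closures of the two end pieces $\{s\le a_-+\delta\}$ and $\{s\ge a_+-\delta\}$ of $U$ do not meet $A$.

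(ii) Either $U\subset\Omega$, or one of the two end pieces lies outside $\Omega$ and the part of each line $y=\text{const}$ outside $\Omega$ is an interval.

Let $\psi=\alpha(s)\beta(y)$, where $\alpha,\beta$ are smooth cutoffs with compact support in $(a_-,a_+)$ and $B$. We take $\alpha=1$ on $[a_-+\delta,a_+-\delta]$ and $\beta=1$ near $x$. Then $\psi$ is Lipschitz, has compact support in $U$, and equals $1$ near $x$. By (i), $b\cdot\nabla\psi=0$ a.e. near $A$.

By compactness, there are finitely many such functions $\psi_1,\dots,\psi_m$, with boxes $U_1,\dots,U_m$, for which $\chi_0=\prod_j(1-\psi_j)$ vanishes near $A$. Put $\chi_i=\psi_i\prod_{j<i}(1-\psi_j)$ for $i\ge1$. Then $\sum_{i\ge0}\chi_i=1$, and $b\cdot\nabla\chi_i=0$ a.e. near $A$.

Clearly $\chi_0\xi\in\mathscr D$. Fix $i\ge1$ and apply Lemma 4.2 in $U_i$. It gives $\eta_j\to\xi$ in $H^1(U_i)$, where each $\eta_j$ is a finite convex combination of elements of $\mathscr E$. By (4.2) and (4.3), almost everywhere in $U_i$,

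$$b\cdot\nabla\eta_j\le0\ \text{ near }A,\qquad b\cdot\nabla\eta_j=0\ \text{ on }\{\sigma>0\}\ \text{ and outside }\Omega .$$

If $U_i\not\subset\Omega$, subtract from $\eta_j$ its mean in $s$ over the end piece lying outside $\Omega$. This mean is a function of $y$. It tends to $0$ in $H^1(B)$, because $\xi=0$ on that piece. By (ii), the new $\eta_j$ vanishes outside $\Omega$, while $b\cdot\nabla\eta_j$ is unchanged.

In either case $\chi_i\eta_j\in\mathscr D$ and $\chi_i\eta_j\to\chi_i\xi$ in $E$. Summing over $i$ completes the proof. □

## 5. Differentiability of the solution

**Theorem 5.1.** *Assume one of the following:*

(a) *$n=2$ and $f\in L^\infty(\Omega)$;*

(b) *$n\ge2$ and $f$ is Lipschitz on $\overline\Omega$.*

*Let $u=S(f)$ and $z=f+\Delta u$, and let $\sigma$ be given by* (2.1). *Then $\delta_K$ is twice epi-differentiable at $u$ relative to $z$, and*

$$(\delta_K)''_{u,z}(\xi)=\int_\Omega\sigma|\nabla\xi|^2\,dx+\delta_{\mathscr T}(\xi).\tag{5.1}$$

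*For every $h\in H^{-1}(\Omega)$, the derivative $S'(f;h)$ exists in the norm of $H^1_0(\Omega)$. It is the unique minimizer over $\mathscr T$ of*

$$\Psi_h(\xi)=\tfrac12\int_\Omega(1+\sigma)|\nabla\xi|^2\,dx-\langle h,\xi\rangle .$$

*The convergence is uniform for $h$ in compact sets. The derivative is linear in $h$ if and only if $\mathscr T$ is a subspace.*

*Proof.* Property (L) holds by Proposition 3.2 or Theorem 3.3. Let $\bar\xi$ be the minimizer of $\Psi_h$ over $\mathscr T$. Both $\bar\xi$ and the difference quotients of $S$ are nonexpansive functions of $h\in E^*$. So it suffices to prove convergence for $h\in L^\infty(\Omega)$, and uniformity on compact sets then follows.

For $0<t<1$ put

$$u_t=S(f+th),\qquad\xi_t=(u_t-u)/t,\qquad g_t=1-|\nabla u_t|^2,$$

and let $\sigma_t$ be the multiplier of $u_t$. The $\xi_t$ are bounded in $E$, and the $\sigma_t$ are bounded in $L^\infty$. Since $\nabla u_t\to\nabla u$ in $L^2$, every weak* cluster point of $\sigma_t$ as $t\downarrow0$ satisfies (2.1). By uniqueness,

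$$\sigma_t\to\sigma\quad\text{weakly* in }L^\infty.\tag{5.2}$$

Subtracting the equations for $u_t$ and $u$ gives

$$\int(1+\sigma_t)\nabla\xi_t\cdot\nabla\phi+\frac1t\int(\sigma_t-\sigma)\nabla u\cdot\nabla\phi=\langle h,\phi\rangle\qquad(\phi\in E).\tag{5.3}$$

We also have the identities

$$\nabla u\cdot\nabla\xi_t=\frac{g-g_t}{2t}-\frac t2|\nabla\xi_t|^2,\qquad\sigma g=\sigma_tg_t=0.\tag{5.4}$$

So the choice $\phi=\xi_t$ yields

$$\int\Big(1+\frac{\sigma_t+\sigma}2\Big)|\nabla\xi_t|^2+\frac1{2t^2}\int(\sigma_tg+\sigma g_t)=\langle h,\xi_t\rangle.\tag{5.5}$$

In particular, $\int\sigma_tg$ and $\int\sigma g_t$ are $O(t^2)$. By (5.4), $\langle z,\xi_t\rangle=O(t)$. As $\xi_t\in T_K(u)$, every weak cluster point of $\xi_t$ lies in $\mathscr T$. Hence

$$\liminf_{t\downarrow0}\Psi_h(\xi_t)\ge\Psi_h(\bar\xi).\tag{5.6}$$

Now let $\eta\in\mathscr D$. Then $\sigma\nabla u\cdot\nabla\eta=0$, and for a constant depending on $\eta$,

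$$\nabla u\cdot\nabla\eta\le C\sqrt g\,|\nabla\eta|\quad\text{a.e. in }\Omega .$$

Near $A$ this follows from (L), and elsewhere $g$ is bounded away from zero. Therefore

$$\frac1t\int(\sigma_t-\sigma)\nabla u\cdot\nabla\eta\le C\Big(\frac1{t^2}\int\sigma_tg\Big)^{1/2}\Big(\int_{\{g>0\}}\sigma_t|\nabla\eta|^2\Big)^{1/2}.$$

The first factor is bounded. The second tends to zero by (5.2), since $\sigma=0$ on $\{g>0\}$. Thus (5.3) gives

$$\langle h,\eta\rangle\le\int(1+\sigma_t)\nabla\xi_t\cdot\nabla\eta+o(1).$$

Expanding the square, and using this inequality and (5.5), we find

$$\tfrac12\int(1+\sigma_t)|\nabla(\xi_t-\eta)|^2+\Psi_h(\xi_t)\le\tfrac12\int(1+\sigma_t)|\nabla\eta|^2-\langle h,\eta\rangle+o(1).$$

By (5.2), the right-hand side tends to $\Psi_h(\eta)$. With (5.6) this gives

$$\limsup_{t\downarrow0}\tfrac12\|\xi_t-\eta\|^2\le\Psi_h(\eta)-\Psi_h(\bar\xi)\qquad(\eta\in\mathscr D).$$

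By Theorem 4.3 we may let $\eta\to\bar\xi$. It follows that $\xi_t\to\bar\xi$ strongly.

Theorem 1.2 now shows that the epi-derivative exists. After multiplication by $\frac12$, the two sides of (5.1) are closed convex functions that vanish at $0$ and have the same proximal mapping. So they are equal. Finally, $S'(f;\cdot)$ is a linear isomorphism followed by the projection on the cone $\mathscr T$ in the scalar product $\int(1+\sigma)\nabla\xi\cdot\nabla\eta$. Such a projection is linear exactly when the cone is a subspace. □

The next result is the counterpart for torsion of Mignot's strong stationarity conditions for the obstacle problem [18]. The last part of the proof is his argument.

**Corollary 5.2.** *Let $n=2$, $u_d\in L^2(\Omega)$ and $\alpha>0$. Let $f$ be a local minimizer in $L^2(\Omega)$ of*

$$\tfrac12\|S(f)-u_d\|_2^2+\tfrac\alpha2\|f\|_2^2 .$$

*Then $f\in L^\infty(\Omega)$, $-f\in\mathscr T$, and*

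$$\int(u-u_d)\eta+\alpha\int(1+\sigma)\nabla f\cdot\nabla\eta\ge0\qquad\text{for all }\eta\in\mathscr T .$$

*Proof.* Let $f_1,f_2\in L^2$, and put $m=\|f_1-f_2\|_1$ and $w=S(f_1)-S(f_2)$. Let $w_k$ be the truncation of $w$ at $\pm k$. Testing the two variational inequalities with $S(f_1)-w_k\in K$ and $S(f_2)+w_k\in K$ gives $\|w_k\|^2\le km$. Since $E\subset L^6$, we get $|\{|w|>k\}|\le Cm^3/k^3$ for all $k>0$. Hence $\|w\|_2\le Cm$.

Let $f_k$ be the truncation of $f$ at $\pm k$. Replacing $f$ by $f_k$ raises the first term of the cost by at most $C\|f-f_k\|_1$. It lowers the second by at least $\alpha k\|f-f_k\|_1$. Since $f_k\to f$ in $L^2$, local minimality forces $f=f_k$ for large $k$.

Theorem 5.1 therefore applies, and

$$\int(u-u_d)S'(f;h)+\alpha\langle h,f\rangle\ge0\qquad(h\in L^2).$$

Using $\pm h$, we see that $|\langle h,f\rangle|\le C\|h\|_{E^*}$. So $f\in E$, and the inequality extends to all $h\in E^*$. For $h$ in the polar cone of $\mathscr T$ we have $S'(f;h)=0$, which gives $-f\in\mathscr T$. For $h=-\operatorname{div}((1+\sigma)\nabla\eta)$ with $\eta\in\mathscr T$ we have $S'(f;h)=\eta$, which gives the last assertion. □

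## 6. Examples

In this section $n=2$. Take $a\in C_c^\infty(\mathbf R)$ with $a'=1$ on $[0,1]$ and $|a'|<1$ elsewhere. Take $\psi\in C_c^\infty(\mathbf R)$ with $0\le\psi\le1$, and put

$$u(x)=a(x_1)\psi(x_2/N).$$

One has $\psi'^2\le C(1-\psi)$. So for a large $N\ge1$,

$$|\nabla u|^2\le a'^2\psi^2+\tfrac12(1-\psi)\le1 .$$

The plastic set is $A=[0,1]\times\{\psi(\cdot/N)=1\}$, and $\nabla u=e_1$ on it. After translating and dilating $\Omega$, we may assume that $u\in C_c^\infty(\Omega)$.

**Example 6.1.** (a) Let $\{\psi=1\}=\{0\}$ and $f=-\Delta u$. Then $z=0$, and $A$ is a segment. Since $A$ has measure zero, the pointwise calculus in $L^2(\Omega)^2$ predicts that the epi-derivative vanishes on all of $E$. But every element of $\mathscr T=T_K(u)$ has a nonincreasing trace on $A$. So $\mathscr T\neq E$, and the prediction is false.

(b) Let $\{\psi=1\}=[-1,1]$. Let $\sigma\ge0$ be a nonzero smooth function supported in the interior of $A$, and let $f=-\Delta u-\partial_1\sigma$. Take $\xi\in C_c^\infty(\Omega)$ equal to $x_2$ near $A$. For each $\varepsilon>0$ we have $u+t(\xi-\varepsilon u)\in K$ when $t$ is small. Hence $\xi\in\mathscr T$, and (5.1) takes the value $\int\sigma>0$ at $\xi$. By [9, Example 2.10], $K$ is not polyhedric.

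**Theorem 6.2.** *Let $n=2$ and $1<p<2$. There are $f\in L^p(\Omega)\subset H^{-1}(\Omega)$ and $h\in H^{-1}(\Omega)$ for which $S'(f;h)$ does not exist.*

*Proof.* Use the function $u$ above with $\{\psi=1\}=[-1,1]$. Put $\varepsilon=(2-p)/2$ and choose $\lambda>0$ with $8\lambda^\varepsilon<1$. Let $\Gamma=\bigcap\Gamma_k\subset[0,1]$ be the symmetric Cantor set in which $\Gamma_k$ consists of $2^k$ intervals of length $\lambda^k$. Put $\tau_k=|\Gamma_k|=(2\lambda)^k$. On $[0,1]$ let

$$\delta=\operatorname{dist}(\cdot,\Gamma),\qquad w=\delta^{1+\varepsilon}.$$

Note that $|\{\delta\le\lambda^j\}|\le3\tau_j$.

Define a nondecreasing function $\omega$ on $(0,1]$ by setting $\omega(\lambda^j)=\tau_{i^2}$ for $i^2\le j<(i+1)^2$ and interpolating linearly. Then

$$\tau_j\le\omega(\lambda^j)\le(2\lambda)^{-2\sqrt j}\,\tau_j .$$

Fix $\rho\in C_c^\infty(-1,1)$ with $\rho\ge0$ and $\int\rho=1$. Set

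$$\sigma(x)=\frac{\omega(\delta(x_1))}{w(x_1)}\,\rho\Big(\frac{x_2}{w(x_1)}\Big)\quad\text{for }x_1\in[0,1]\setminus\Gamma,$$

and $\sigma=0$ elsewhere. The function $\sigma$ is integrable, is supported in $A$, and is Lipschitz in $x_1$ for each $x_2\ne0$. On $\{\lambda^{j+1}<\delta\le\lambda^j\}$ we have $|\partial_1\sigma|\le C\omega(\lambda^j)/(\delta w)$. Summing over $j$,

$$\int|\partial_1\sigma|^p\le C\sum_j(2\lambda)^{-2p\sqrt j}\big(2^{1+p}\lambda^{2-p-\varepsilon(p-1)}\big)^j<\infty .$$

Thus $z=-\partial_1\sigma$ belongs to $L^p$ and to $N_K(u)$. So $u=S(f)$ for $f=z-\Delta u\in L^p$. If $u+t\xi\in K$, then $2\partial_1\xi+t|\nabla\xi|^2\le0$ a.e. on $A$, and therefore

$$\varphi_t(\xi)=\frac2t\int\sigma|\partial_1\xi|\ge\int\sigma|\nabla\xi|^2.\tag{6.1}$$

Suppose that the epi-derivative $\varphi$ exists. We shall obtain a contradiction by comparing two sequences of scales. Theorem 1.2 then completes the proof.

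Let $F_k$ be the distribution function of normalized Lebesgue measure on $\Gamma_k$. The $F_k$ are uniformly Hölder continuous with some exponent $\alpha>0$, and they converge uniformly to the Cantor function $F$. Put

$$\zeta_k(x)=-\int F_k(x_1+|x_2|y)\rho(y)\,dy .$$

Then

$$|\partial_2\zeta_k|\le-\partial_1\zeta_k\le\min\{\tau_k^{-1},C|x_2|^{\alpha-1}\},\qquad\int|\partial_1\zeta_k|\,dx_1=1 .$$

Hence the $\zeta_k$ are bounded in $H^1_{\rm loc}$. Let $\chi\in C_c^\infty(\Omega)$ equal $1$ near $A$. The functions $\chi\zeta_k$ converge weakly in $E$ to a function $\xi$ that equals $-F(x_1)$ on $\{0\le x_1\le1,\ |x_2|<\delta(x_1)\}$.

In a neighborhood of $A$ where $\chi=1$ and $|\nabla u-e_1|\le\frac14$, we have for $t\le\tau_k/2$

$$|\nabla u+t\nabla\zeta_k|^2\le1-t|\partial_1\zeta_k|+2t^2|\partial_1\zeta_k|^2\le1 .$$

Outside this neighborhood, $|\nabla u|$ is bounded away from $1$ and $|\nabla(\chi\zeta_k)|\le C/\tau_k$. So $u+c\tau_k\chi\zeta_k\in K$ for a small fixed $c>0$. Moreover, $\sigma\partial_1\zeta_k=0$ unless $x_1\in\Gamma_k$, and there $\delta\le\lambda^k$. For $k=i^2$, (6.1) gives

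$$\varphi_{c\tau_k}(\chi\zeta_k)\le\frac{2\,\omega(\lambda^k)}{c\tau_k}=\frac2c .$$

By Definition 1.1(i), $\varphi(\xi)<\infty$.

Now take $t_i=\tau_{i^2+i}$. By Definition 1.1(ii), there are $\xi_i\to\xi$ in $E$ with $\varphi_{t_i}(\xi_i)\le C$ for large $i$. Define

$$m_i(x_1)=\int\xi_i(x_1,w(x_1)y)\rho(y)\,dy\qquad(0\le x_1\le1).$$

These functions are Lipschitz with $|m_i'|\le C/t_i$. They converge to $-F$ in $L^2_{\rm loc}([0,1]\setminus\Gamma)$, hence a.e. along a subsequence. Almost everywhere, writing $\omega=\omega(\delta)$,

$$|m_i'|\le\frac1\omega\int\sigma|\partial_1\xi_i|\,dx_2+\frac{|w'|}{\sqrt\omega}\Big(\int\sigma|\nabla\xi_i|^2dx_2\Big)^{1/2}.$$

Use the bound $C/t_i$ on $\{\delta\le\lambda^{i^2+2i}\}$. On the complement $\omega\ge\tau_{i^2}$, and we use the last inequality together with (6.1). For each fixed $j$ this gives

$$\int_{\Gamma_j}|m_i'|\le C\frac{\tau_{i^2+2i}}{t_i}+C\frac{t_i}{\tau_{i^2}}+C\Big(\int_{\Gamma_j}\frac{w'^2}\omega\Big)^{1/2}.$$

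The first two terms tend to zero as $i\to\infty$. The variation of $F$ on the interior of $\Gamma_j$ is $1$, so lower semicontinuity of the variation gives

$$1\le C\int_{\Gamma_j}\frac{w'^2}\omega\qquad\text{for every }j .$$

But $\int_0^1w'^2/\omega\le C\sum_l\lambda^{2\varepsilon l}<\infty$, while $|\Gamma_j|\to0$. This is the desired contradiction. □
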